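# Offline Meta Reinforcement Learning with a Sharp Trajectory Threshold for Removing Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-dependent behavior policies cause a transition-reward distribution shift between offline datasets and online adaptation (Wang et al., 2023). We ask how many trajectories per training task are needed to remove this shift when the behavior policies are not recorded. Suppose each task contributes $n$ trajectories, adaptation lasts $N$ episodes, and behavior probabilities along a trajectory vary across tasks by a factor of at most $\Gamma$. For tasks with shared dynamics, we prove that the worst-case irremovable shift equals the error of the best uniform approximation of $1$ by $x^N,\dots,x^n$ on $[1,\Gamma]$. This gives a sharp threshold at $n=N\sqrt\Gamma$. At a fraction $c$ of the threshold, the minimax per-episode regret with unlimited training tasks tends to $\max(1-c,0)$. The threshold also holds for arbitrary task-dependent dynamics on fixed state and action spaces, although no bound independent of the number of states is then possible. Reaching it can require exponentially many tasks, and for bandits we locate the second threshold at which this cost disappears.

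## 1. Introduction

An agent that adapts well must anticipate what it will observe in an unfamiliar task, including what happens when it guesses wrongly. Offline meta reinforcement learning (offline meta-RL) tries to learn this from logs of earlier tasks. Each log is usually produced by a policy specialized to its own task, so logged actions carry information about the task that the agent's own actions will not carry.

Wang et al. (2023) formalized the resulting mismatch as ***transition-reward distribution shift***. They showed that it can invalidate offline policy evaluation, and their method IDAQ avoids it by discarding out-of-distribution adaptation episodes. Their counterexample uses deterministic experts, whose logs contain no mistakes. When behavior policies have some randomness, very long logs determine every task and the shift can be undone. This raises a quantitative question: ***how many trajectories per task are needed to undo it?***

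As a motivating example, consider a bandit action whose logging probability lies between $1/100$ and $1$, depending on the task. To replay $N$ pulls of this action, we need about $100N$ logged episodes from a task at the low end. With $11N$ episodes and large $N$, almost no such task has enough pulls. Nevertheless, we will see that logs of length $11N$, pooled over tasks, determine the online behavior of every $N$-episode meta-policy up to vanishing error. Logs of length $9N$ can leave it almost completely undetermined at the same hundredfold spread.

Our theory shows that (i) the irremovable shift has an exact worst-case value for all $N$ and $n$ under shared dynamics, (ii) it drops from one to zero at $n=N\sqrt\Gamma$, which also determines the limiting minimax regret of meta-training, and (iii) the same threshold governs task-dependent transitions on fixed state and action spaces.

The main contribution is an exact reduction of this identification problem to approximation by *incomplete polynomials* (Lorentz, 1977). Polynomial corrections for unknown logging probabilities are known for a single decision (Lee & Weidner, 2021; Ma et al., 2022). Using one such correction per episode costs order $N\sqrt\Gamma\log N$ trajectories. Our estimator, ***I**ncomplete-**P**olynomial **R**eweighting* (IPR), corrects all $N$ episodes jointly with one univariate polynomial, and its worst-case bias is optimal.

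## 2. Notations and Preliminaries

### 2.1 Standard Meta-RL

Tasks share a horizon $H$, a finite layered state space $\mathcal S$ with initial state $s_0$, a finite action space $\mathcal A$, and a finite reward space $\mathcal R\subset[0,1]$. A task $\kappa$ has a transition function $P^\kappa$ and a reward distribution $R^\kappa$. The reward and the next state are independent given the state and action. Episode returns lie in $[0,1]$.

A *path* is a sequence $\sigma=(s_0,a_0,\dots,s_{H-1},a_{H-1})$, and a *trajectory* $\tau$ is a path with its rewards. We write $P^\kappa(\sigma)$ and $R^\kappa(\tau)$ for the products of the transition and reward probabilities along them.

A meta-policy $\pi$ acts for $N$ episodes in one task and may use its entire history. Let $\pi(\tau_{1:N})$ be the product of its action probabilities. Under a task prior $\nu$, its online law is

$$\mathbb P^{\rm on}_{\nu,\pi}(\tau_{1:N})=\pi(\tau_{1:N})\,\mathbb E_\nu\prod_{j=1}^N P^\kappa(\sigma_j)R^\kappa(\tau_j).$$

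Let $\mathbb P^{\rm on}_{\kappa,\pi}$ be this law for a single task, and let $\mathcal J_\nu(\pi)\in[0,1]$ be the expected return per episode.

### 2.2 Offline Meta-RL

The prior $\nu$ is a joint distribution of a task $\kappa$ and a behavior policy $\mu(a|s)$. The dataset consists of $K$ independent sub-datasets. Each is obtained by drawing $(\kappa,\mu)\sim\nu$ and logging $n$ independent trajectories, so it has law

$$\mathbb P^{\rm off}_{\nu}(\tau_{1:n})=\mathbb E_\nu\prod_{i=1}^n\mu(\sigma_i)P^\kappa(\sigma_i)R^\kappa(\tau_i),\qquad \mu(\sigma)=\prod_h\mu(a_h|s_h).$$

The learner knows which trajectories belong together. It observes neither $\kappa$ nor $\mu$.

## 3. Theory: Removing Transition-Reward Distribution Shift

We first compute the part of the shift that no method can remove. We then derive the threshold, its consequence for learning, and its extension to task-dependent transitions. All proofs are in Appendix A.

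### 3.1 Residual Distribution Shift

**Definition 1 (Models).** Fix $H\ge1$ and $\Lambda>1$, and put $\Gamma=\Lambda^H$. A *model* $\mathfrak M$, known to the learner, consists of $\mathcal S,\mathcal A,\mathcal R$ and a floor $\ell(a|s)>0$. A prior is *admissible* if, almost surely,

$$\ell(a|s)\le\mu(a|s)\le\Lambda\,\ell(a|s)\qquad\text{for all }s,a.$$

A *shared-dynamics model* also specifies a transition function $P$ and requires $P^\kappa=P$.

With $\ell(\sigma)=\prod_h\ell(a_h|s_h)$, admissibility gives $\mu(\sigma)/\ell(\sigma)\in[1,\Gamma]$. Thus $\Gamma$ measures task dependence. The floor, which measures coverage, may be arbitrarily small.

**Definition 2 (Residual Distribution Shift).** The residual shift of a model is

$$\Delta_{\mathfrak M}(N,n)=\sup\Big\{\mathrm{TV}\big(\mathbb P^{\rm on}_{\nu,\pi},\mathbb P^{\rm on}_{\nu',\pi}\big):\ \pi\text{ a meta-policy},\ \nu,\nu'\text{ admissible},\ \mathbb P^{\rm off}_\nu=\mathbb P^{\rm off}_{\nu'}\Big\}.$$

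This is the uncertainty about online adaptation that remains with infinitely many training tasks. Define

$$E(N,n)=\min_{Q\in\operatorname{span}\{x^N,\dots,x^n\}}\ \max_{1\le x\le\Gamma}|1-Q(x)|,\tag{1}$$

with $E(N,n)=1$ when $n<N$.

**Theorem 1.** *For all $H,N,n\ge1$ and $\Lambda>1$,*

$$\sup_{\mathfrak M\text{ with shared dynamics}}\Delta_{\mathfrak M}(N,n)=E(N,n).$$

*The supremum is approached with three actions, $2H-1$ states and a fixed floor, by enlarging only the reward space.*

To see why the powers start at $N$, consider a feature of the task that is visible only after $N$ traversals of one path. If that path is logged with probability proportional to $x$, every sub-dataset that reveals the feature has probability divisible by $x^N$. The online agent sees the feature regardless of $x$. An estimator must therefore imitate the constant $1$ using $x^N,\dots,x^n$. Theorem 1 says that no adaptive use of many different paths is harder than this case.

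### 3.2 The Number of Trajectories Matters for Online Adaptation

The location of the transition in (1) is classical (Lorentz, 1977; Saff & Varga, 1978; von Golitschek, 1980). We need finite-$N$ estimates, which we prove directly.

**Theorem 2.** *(i) Let $0<\epsilon<1$ and $L=\log(4N\sqrt\Gamma/\epsilon)$. Then $E(N,n)\le\epsilon$ whenever*

$$n\ge\sqrt\Gamma\,\big(N+N^{1/3}L^{2/3}+2L\big).$$

*(ii) If $N<n<N\sqrt\Gamma$, then*

$$\frac{1-E(N,n)}{1+E(N,n)}\le\exp\left[-\frac{2N}{3}\Big(1-\frac{N^2}{n^2}\Big)\Big(1-\frac{n^2}{\Gamma N^2}\Big)^{3/2}\right].$$

For fixed $\Gamma$, the worst-case residual shift therefore falls from $1-o(1)$ to $o(1)$ within a window of width $O(N^{1/3}\log^{2/3}N)$ around $N\sqrt\Gamma$.

An evaluation failure need not be a learning failure, because a meta-policy might resolve the ambiguity online. To address learning, define

$$\mathrm{Reg}(N,n)=\sup_{\mathfrak M}\ \inf_{K,\hat\pi}\ \sup_{\nu}\ \mathbb E\Big[\max_\pi\mathcal J_\nu(\pi)-\mathcal J_\nu(\hat\pi)\Big].$$

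Here $\mathfrak M$ has shared dynamics, $\nu$ is admissible, and $\hat\pi$ is any possibly randomized learner using $K$ sub-datasets.

**Theorem 3.** *Fix $H$ and $\Lambda$. If $N\to\infty$ and $n/(N\sqrt\Gamma)\to c\in[0,\infty)$, then*

$$\mathrm{Reg}(N,n)\to\max(1-c,0).$$

In the worst case, the dataset prepares the agent for its first $n/\sqrt\Gamma$ episodes, to leading order, and for no more. The lower bound applies to every adaptation protocol, including those that filter episodes.

### 3.3 Task-Dependent Transitions

The upper bound in Theorem 1 does not involve the number of states. This feature is lost when transitions vary across tasks.

**Proposition 1.** *Let $H=2$. For every $n$ and $\epsilon>0$, there is a model with two actions and binary rewards such that $\Delta_{\mathfrak M}(1,n)\ge\frac{\Lambda-1}{\Lambda+1}-\epsilon$.*

The obstruction comes from states that are almost never visited twice in one task. A fixed state space can also contain such states, since a transition probability may be of order $1/N$. One observation there can change all later decisions of a meta-policy. Nevertheless, such states do not move the threshold.

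**Theorem 4.** *Fix $H,\Lambda,\mathcal S,\mathcal A,\ell$ and $c>1$, and allow both transitions and rewards to depend arbitrarily on the task. If $n\ge cN\sqrt\Gamma$, then*

$$\sup_{\mathcal R}\Delta_{\mathfrak M}(N,n)\to0\qquad\text{as }N\to\infty.$$

No lower bound on transition probabilities and no separation between tasks is assumed. The constant is sharp: by Theorems 1 and 2, there are fixed $\mathcal S,\mathcal A,\ell$ for which this supremum tends to one whenever $n\le cN\sqrt\Gamma$ with $c<1$.

## 4. IPR: Incomplete-Polynomial Reweighting

### 4.1 Offline Evaluation Framework

IPR treats the first $N$ trajectories of a sub-dataset as a candidate adaptation history. It uses the other $n-N$ trajectories to construct a signed importance weight.

> **Algorithm 1: IPR**
>
> **Require:** a shared-dynamics model, $K$ sub-datasets with $n\ge N$, a meta-policy $\pi$, and a function $f(\tau_{1:N})\in[0,1]$.
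>
> 1. Let $Q(x)=x^N\sum_{k=0}^{n-N}q_kx^k$ attain (1).
> 2. For each sub-dataset, draw $(\omega_1,\dots,\omega_N)$ uniformly from the probability simplex and compute
> $$Z_i=\sum_{j=1}^N\omega_j\frac{\mathbf 1[\sigma_{N+i}=\sigma_j]}{\ell(\sigma_j)P(\sigma_j)},\qquad W=\frac{\pi(\tau_{1:N})}{\prod_{j\le N}\ell(\sigma_j)}\sum_{k=0}^{n-N}q_k\prod_{i=1}^kZ_i.$$
> 3. **Return** the average $\hat f$ of $\frac12+W\big(f(\tau_{1:N})-\frac12\big)$ over the sub-datasets.

Let $p_{\min}$ be the smallest positive value of $\ell(\sigma)P(\sigma)$, and put $W_{\max}=p_{\min}^{-n}\sum_k|q_k|$.

**Proposition 2.** *For every admissible prior, $\hat f$ estimates $\mathbb E^{\rm on}_{\nu,\pi}f$ with bias at most $E(N,n)/2$. With probability at least $1-\delta$, it lies within $W_{\max}\sqrt{\log(2/\delta)/(2K)}$ of its mean.*

By Theorem 1, no estimator has a smaller worst-case bias.

### 4.2 The Number of Training Tasks

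The weights of IPR can be exponentially large. An exponential cost in tasks is unavoidable until the logs are long enough for replay (Li et al., 2011; Mandel et al., 2016).

**Proposition 3.** *Let $H=1$ and $0<\eta\le1/(\Gamma+2)$. Put $\psi(c)=ce^{1-c}$, which is less than one for $c\ne1$.*

*(i) If $\ell\ge\eta$ and $n\ge cN/\eta$ with $c>1$, replay estimates $\mathbb E^{\rm on}_{\nu,\pi}f$ with bias at most $\psi(c)^N$ and variance at most $1/K$.*

*(ii) If $n\le cN/\eta$ with $c<1$, some model with $\min\ell=\eta$ has two admissible priors whose online laws under one meta-policy are at total variation distance at least $0.99$, while the laws of their $K$-task datasets are at distance at most $K\psi(c)^N$.*

Worst-case bandit evaluation thus has three regimes, to leading order in $N$.

| Trajectories per task | Training tasks needed for small constant error |
|---|---|
| $n<N\sqrt\Gamma$ | no number suffices |
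| $N\sqrt\Gamma<n<N/\eta$ | finite, but at least exponential in $N$ |
| $n>N/\eta$ | bounded independently of $N$ |

## 5. Related Work

Wang et al. (2023) proved that transition-reward distribution shift exists and obtained consistency for adaptation restricted to in-distribution episodes. Dorfman et al. (2021) studied identifiability in offline meta-RL and proposed changing the data collection or relabeling rewards. Ortega et al. (2021) described the underlying confusion between conditioning on actions and choosing them. We keep the dataset fixed and determine how much it says about unrestricted adaptation.

In causal terms, the task is a confounder shared by a group of trajectories, and Definition 1 is a sensitivity condition in the spirit of Tan (2006). Weinstein and Blei (2024) study identification from the full within-group distribution, which corresponds to $n=\infty$. Kausik et al. (2022) handle finitely many global confounders by clustering long trajectories under mixing and separation assumptions. Our results allow arbitrary admissible priors and finite $n$.

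The closest statistical work concerns one decision. Lee and Weidner (2021) bound treatment effects using polynomials in the propensity score that can be estimated from small groups. Ma et al. (2022) use Chebyshev polynomials for bandit evaluation with a known floor on the behavior policy. Zeng et al. (2024) prove lower bounds for treatment effects through the duality between moment matching and polynomial approximation, following Wu and Yang (2019) and others. We use both polynomial weights and this duality, and the case $N=1$ of (1) is the usual Chebyshev problem. To our knowledge, the exact result for $N$ adaptive episodes, the regret limit, and the threshold under task-dependent dynamics are new.

The proofs also borrow Feynman's parametrization of a product of reciprocals and Shamir's (1979) secret sharing. Theorem 2(ii) is a growth estimate of the kind studied by Kemperman and Lorentz (1979). Proposition 1 uses polynomial dependence on a support size, as in collision lower bounds (Aaronson & Shi, 2004).

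## 6. Conclusion

Removing transition-reward distribution shift takes $\sqrt\Gamma$ logged trajectories per task for each adaptation episode, to leading order. This is a worst-case statement under a known floor and a fixed log length. The lower bounds use reward spaces that grow with $N$, and the regret lower bound also uses a growing action space. Two remaining directions are the exact exponent of the number of tasks between the two thresholds and the joint dependence on $N$ and $|\mathcal S|$ when transitions vary.

## A. Theory

### A.1 Main Results in Sections 3.1 and 4.1

**Lemma 1.** *Suppose $|1-x^Nq(x)|\le\epsilon$ on $[1,\Gamma]$. Let $u_1,\dots,u_N\in[1,\Gamma]$, let $\omega$ be uniform on the simplex, and put $\bar u=\sum_j\omega_ju_j$. Then*

$$\Big|1-\mathbb E_\omega[q(\bar u)]\prod_ju_j\Big|\le\epsilon.$$

*Proof.* Substituting $t=\rho\omega$ with $\rho=\sum_jt_j$ gives Feynman's identity

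$$\prod_ju_j^{-1}=\int_{\mathbb R_+^N}e^{-\sum_jt_ju_j}\,dt=\mathbb E_\omega\int_0^\infty\frac{\rho^{N-1}e^{-\rho\bar u}}{(N-1)!}\,d\rho=\mathbb E_\omega[\bar u^{-N}].$$

Since $\bar u\in[1,\Gamma]$, we have $|q(\bar u)-\bar u^{-N}|\le\epsilon\bar u^{-N}$. Take expectations and multiply by $\prod_ju_j$. ∎

**Proof of Proposition 2.** Condition on $(\kappa,\mu)$. Put $u_j=\mu(\sigma_j)/\ell(\sigma_j)$ and $q(x)=\sum_kq_kx^k$. Given $\tau_{1:N}$ and $\omega$, the $Z_i$ are independent with mean $\bar u$. Hence

$$\mathbb E\big[W(f-\tfrac12)\mid\kappa,\mu\big]=\sum_{\tau_{1:N}}\mathbb P^{\rm on}_{\kappa,\pi}(\tau_{1:N})\,\big(f(\tau_{1:N})-\tfrac12\big)\,\mathbb E_\omega[q(\bar u)]\prod_ju_j.$$

Lemma 1 and $|f-\frac12|\le\frac12$ bound the conditional bias by $E(N,n)/2$. Average over $\nu$. Since $|W|\le W_{\max}$, Hoeffding's inequality gives the second claim. ∎

**The lower-bound construction.** Fix an integer $m\ge1$, a power of two $B\ge2$, a number $0<\delta<1$, and $0<\eta\le1/(\Lambda+1)$. Let $G=(\mathbb Z/2)^{\log_2B}$. Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|>\max(B,m)$, and fix a surjective additive map $\phi:\mathbb F\to G$.

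*Dynamics.* The states are a chain $s_0,\dots,s_{H-1}$ and one off-chain state in each layer $h\ge1$. The actions are "probe" and the elements of $G$. Probing advances along the chain. Any other action leaves the chain for the rest of the episode.

*Rewards.* A task is specified by a goal $b^\star\in G$ and a polynomial $F$ over $\mathbb F$ of degree less than $m$. Action $b\in G$ at $s_0$ pays $\mathbf 1[b=b^\star]$. Probing at $s_{H-1}$ draws a uniform $\xi\in\mathbb F\setminus\{0\}$ and pays a number in $(0,\delta]$ that injectively encodes the *share* $(\xi,F(\xi))$. All other rewards are zero. With probability at least $1-m^2/|\mathbb F|$, a sample of $m$ shares has distinct points and so determines $F$.

*Behavior policies.* For $x\in[1,\Gamma]$, put

$$d_h(x)=\frac{\Gamma-x}{\Gamma-1}\,\eta^h+\frac{x-1}{\Gamma-1}\,(\Lambda\eta)^h.$$

The policy $\mu_x$ probes at $s_h$ with probability $d_{h+1}(x)/d_h(x)\in[\eta,\Lambda\eta]$, and off the chain with probability $\eta$. It spreads the remaining probability uniformly over $G$. Since $1-\eta\le\Lambda(1-\Lambda\eta)$, it is admissible for the floor $\ell(\text{probe}|s)=\eta$, $\ell(b|s)=(1-\Lambda\eta)/B$.

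The all-probe path has probability $d_H(x)=\eta^Hx$. A path whose first non-probe action occurs at step $h$ has probability a constant times $d_h(x)-d_{h+1}(x)$. Thus every path probability is affine in $x$.

*Priors.* We have $E(m,n)>0$, because a polynomial vanishing at zero cannot equal $1$ on an interval. By the Hahn–Banach and Riesz theorems, there is a signed measure $\alpha=\alpha_+-\alpha_-$ on $[1,\Gamma]$ of total variation norm one with

$$\int x^k\,d\alpha=0\quad(m\le k\le n),\qquad\int d\alpha=E(m,n).$$

Its positive and negative parts have masses $a_\pm=(1\pm E(m,n))/2$.

Fix any distribution of $b^\star$. For $w\in G$, define a prior $\nu_w$ as follows. Draw $(x,z)\in[1,\Gamma]\times G$ from

$$\frac{\alpha_+\otimes\delta_w+\alpha_-\otimes\sum_{z'\ne w}\delta_{z'}}{a_++(B-1)a_-},\tag{2}$$

where $\delta_w$ denotes a point mass. Draw $b^\star$ independently. Draw $F$ uniformly subject to $\phi(F(0))=b^\star+z$, and use the behavior policy $\mu_x$.

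**Lemma 2.** *Given $(x,z)$, a sub-dataset with fewer than $m$ shares has a probability that does not depend on $z$. Moreover, $\mathbb P^{\rm off}_{\nu_w}$ does not depend on $w$.*

*Proof.* Given $(x,z)$, the probability of a sub-dataset factors as $A(x)C(z)$. Here $A(x)$ is the probability of its paths, and $C(z)$ is the conditional probability of its rewards. If it contains $k$ shares, then $A$ is a polynomial of degree at most $n$ divisible by $x^k$.

Given $F(0)$, the values of $F$ at fewer than $m$ distinct nonzero points are independent and uniform. So $C$ is constant when $k<m$, which is the first claim.

The numerator of (2) equals $\alpha_-\otimes\sum_{z'\in G}\delta_{z'}+\alpha\otimes\delta_w$. Therefore $w$ affects the probability of the sub-dataset only through $C(w)\int A\,d\alpha$. If $k<m$, the first factor is constant. If $k\ge m$, the second factor is zero. ∎

**Proof of Theorem 1.** The upper bound is trivial for $n<N$. Otherwise, apply Proposition 2 to the indicator of any event. Priors with the same offline law give $\hat f$ the same mean, so their online probabilities of that event differ by at most $E(N,n)$.

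For the lower bound, take $m=N$, $B=2$ and $b^\star=0$. By Lemma 2, $\nu_0$ and $\nu_1$ have the same offline law. They give $z=0$ probabilities $a_+$ and $a_-$, respectively. Let $\pi$ always probe. Consider the event that the $N$ points are distinct and the interpolating polynomial satisfies $\phi(F(0))=0$. Its probabilities under the two priors differ by at least

$$(1-N^2/|\mathbb F|)(a_+-a_-)=(1-N^2/|\mathbb F|)\,E(N,n).$$

Let $|\mathbb F|\to\infty$. ∎

### A.2 Main Results in Section 3.2

For $\lambda>1$ and $0<y<1$, define

$$\rho=\frac{\lambda-1}{\lambda+1},\quad t=\frac{\lambda-y}{\lambda+y},\quad b(\zeta)=\frac{\zeta-\rho}{1-\rho\zeta},\quad X(\zeta)=\Gamma\,\frac{(1-\rho\zeta)(1-\rho/\zeta)}{(1+\rho)^2}.$$

Then $\rho<t<1$, and $|b|=1$ on the unit circle. The function $X$ is affine in $\zeta+1/\zeta$, has a simple zero at $\rho$, and maps the unit circle onto $[\Gamma/\lambda^2,\Gamma]$. Direct substitution gives

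$$b(t)=\frac{1-y}{1+y},\qquad X(t)=\Gamma\,\frac{1-y^2}{\lambda^2-y^2}.$$

Put $g(\zeta)=\zeta^nb(\zeta)^{-N}$. Then $g(1/\zeta)=1/g(\zeta)$ and

$$\log g(t)=2N\operatorname{artanh}y-2n\operatorname{artanh}(y/\lambda).\tag{3}$$

**Proof of Theorem 2. Part (i).** Take $\lambda=\sqrt\Gamma$ and $y=\min\{1/2,(L/N)^{1/3}\}$. The hypothesis gives $(n/\lambda-N)y\ge L$. Using $\operatorname{artanh}y\le y+y^3/2$ and $\operatorname{artanh}(y/\lambda)\ge y/\lambda$ in (3), we get

$$\log g(t)\le Ny^3-2(n/\lambda-N)y\le-L.$$

Since $L>1$, we have $1/y\le2N$, and hence

$$\beta:=g(t)\frac{t}{1-t}\le e^{-L}\frac{\lambda}{2y}\le\frac\epsilon4.$$

Work with absolutely convergent series $\sum_kc_k\zeta^k$ on the unit circle, with real coefficients and the submultiplicative norm $\sum_k|c_k|$. Let $\Pi$ keep only the negative powers, and write $\tilde u(\zeta)=u(1/\zeta)$.

The function $g$ is analytic for $|\zeta|>\rho$. On $|\zeta|=t$, the modulus $|b|$ is smallest at $t$, so $|g|\le g(t)$ there. By Cauchy's estimates, the coefficients of $\zeta^{-k}$ in $g$ and $g^2$ have modulus at most $g(t)t^k$ and $g(t)^2t^k$. Therefore $\|\Pi g\|\le\beta$ and $\|\Pi(g^2)\|\le\beta$.

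If $u$ has only negative powers, then $\tilde u$ has only positive powers, so $\Pi(g^2\tilde u)=\Pi\big(\Pi(g^2)\,\tilde u\big)$. Thus $u\mapsto\Pi(g-g^2\tilde u)$ is a contraction on such series, with constant $\beta\le1/4$. Its fixed point $u$ satisfies $\|u\|\le2\beta$. Define

$$T=1-u/g-g\tilde u.$$

On the unit circle, $\tilde T=T$ and $|1-T|\le4\beta\le\epsilon$.

By the fixed-point equation, $gT=g-u-g^2\tilde u$ has no negative powers. Hence $\zeta^nT=b^N\cdot gT$ extends analytically to the disc, with a zero of order at least $N$ at $\rho$. In particular, $T$ has no powers below $-n$, and by symmetry it has none above $n$. So $T=Q(X(\zeta))$ for a real polynomial $Q$ of degree at most $n$. The zero at $\rho$ forces $x^N\mid Q$. Finally, $X$ maps the circle onto $[1,\Gamma]$, so $|1-Q|\le\epsilon$ on that interval.

**Part (ii).** Take $\lambda=n/N$ and $y^2=(\Gamma-\lambda^2)/(\Gamma-1)$. Then $X(t)=1$, and $X$ maps the circle into $[1,\Gamma]$. Let $Q$ attain $E=E(N,n)$. The polynomial $\zeta^nQ(X(\zeta))$ vanishes to order at least $N$ at $\rho$. So $g(\zeta)Q(X(\zeta))$ is analytic on the closed disc, and it is bounded by $1+E$ on the circle. The maximum principle gives

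$$g(t)(1-E)\le g(t)\,|Q(1)|\le1+E.$$

Expanding (3) in powers of $y$,

$$\log g(t)=2N\sum_{k\ge3\text{ odd}}\frac{y^k}{k}(1-\lambda^{1-k})\ge\frac{2N}{3}(1-\lambda^{-2})\,y^3.$$

The claim follows from $y^2\ge1-\lambda^2/\Gamma$. ∎

**Proof of Theorem 3. Upper bound.** The case $c=0$ is trivial. Otherwise, fix $0<c'<\min(c,1)$ and let $m=\lfloor c'N\rfloor$. Apply IPR with $m$ in place of $N$ to the average return of the first $m$ episodes, truncated at one. Do this for each of the finitely many deterministic meta-policies, and choose one with the largest estimate.

By Proposition 2, the expected suboptimality for this objective is at most $E(m,n)$ plus a term that vanishes uniformly in $\nu$ as $K\to\infty$. Each remaining episode loses at most one. Thus

$$\mathrm{Reg}(N,n)\le E(m,n)+1-m/N.$$

Theorem 2(i) gives $E(m,n)\to0$. Let $c'\uparrow\min(c,1)$.

**Lower bound.** We may assume $c<1$. Fix $c<c'<1$. Use the construction of Appendix A.1 with

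$$m=\lceil c'N\rceil,\qquad N^2\le B<2N^2,\qquad\delta=1/N,\qquad|\mathbb F|>2N^3,$$

and with $b^\star$ uniform on $G$.

Choose $\theta$ with $\max(c/c',\Gamma^{-1/2})<\theta<1$, and put $n'=\lfloor\theta m\sqrt\Gamma\rfloor$. For large $N$, we have $n\le n'$ and $m<n'<m\sqrt\Gamma$. Since $E(m,n)\ge E(m,n')$, Theorem 2(ii) gives $a_-/a_+\le e^{-\Omega(N)}$. By (2), $z=w$ with probability $1-o(1)$ under $\nu_w$.

A meta-policy that knows $w$ can probe for $m$ episodes, recover $F$, and then always play $\phi(F(0))-w$. Hence $\max_\pi\mathcal J_{\nu_w}(\pi)\ge1-c'-o(1)$ for every $w$.

Now draw $w$ uniformly. By Lemma 2, the learner's output is independent of $w$, whatever the value of $K$. In the test task, $z$ is uniform and independent of $b^\star$, so $F$ is independent of $b^\star$.

Fix a meta-policy. Couple its run with a fictitious run that has the same $F$ and the same randomness, but in which every guess at $s_0$ pays zero. The fictitious run tries at most $N$ guesses and is independent of $b^\star$. The two runs agree unless $b^\star$ is among those guesses. The expected return per episode is therefore at most $\delta+N/B\le2/N$.

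The learner's regret, averaged over $w$, is thus at least $1-c'-o(1)$. Let $c'\downarrow c$. ∎

### A.3 Main Results in Section 3.3

**Proof of Proposition 1.** It suffices to treat $n\ge2$. Let $\mathcal A=\{0,1\}$ and $\ell\equiv\eta=1/(\Lambda+1)$, and give the second layer $S\ge n$ states. Behavior at $s_0$ is uniform. In a task of *size* $M$, both actions at $s_0$ lead to a uniform state from a fixed, uniformly chosen $M$-subset of the second layer.

Each second-layer state receives an independent mark $(x,z)$. There, action $1$ is logged with probability $\eta x$ and pays $z$. All other rewards are zero. Under mark law I, the mark is $(1,1)$ with probability $\Lambda\eta$ and $(\Lambda,0)$ with probability $\eta$. Mark law II flips $z$. Both laws give admissible behavior policies.

Under either law, a single visit shows action $1$ with each of the two rewards with probability $\Lambda\eta^2$. So a single visit does not distinguish them. However, their mean rewards for action $1$ differ by $(\Lambda-1)\eta$.

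A sub-dataset containing $k$ distinct second-layer states has probability

$$\frac{M(M-1)\cdots(M-k+1)}{M^n}\cdot C,$$

where $C$ depends on the sub-dataset and the mark law but not on $M$. If $k=n$, then $C$ is the same for both mark laws. If $k<n$, the fraction is a polynomial in $1/M$ of degree at most $n-1$ with no constant term.

For $M\in\{1,\dots,n-1,S\}$, let $c_M$ be the Lagrange weights such that $\sum_Mc_M\,p(1/M)=p(0)$ for all polynomials $p$ of degree at most $n-1$. Let $\nu$ choose $M$ with probability proportional to $|c_M|$, and use law I if $c_M>0$ and law II otherwise. Let $\nu'$ exchange the two laws. By the preceding paragraph, $\mathbb P^{\rm off}_\nu=\mathbb P^{\rm off}_{\nu'}$.

For the policy that always plays $1$, the probabilities of a unit return differ by $(\Lambda-1)\eta/\sum_M|c_M|$. As $S\to\infty$, the node $1/S$ tends to zero while the other nodes stay fixed, so $\sum_M|c_M|\to1$. ∎

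**Proof of Theorem 4.** All constants and $o(1)$ terms below depend only on $H,\Lambda,\mathcal S,\mathcal A,\ell,c$. For each history $\tau_{1:N}$, we construct a statistic of $n-N$ further logged paths whose mean approximates $1/\prod_j\mu(\sigma_j)$.

**Step 1: Notation.** A *node* of depth $h$ is a path prefix $v=(s_0,a_0,\dots,s_h)$. An *edge* is a pair $e=(v,a)$. Its children are the nodes $v'=(v,a,s')$. Write $\mu_e=\mu(a|s_h)$ and $P(v'|e)=P^\kappa(s'|s_h,a)$. There are $O(1)$ nodes and edges.

Let $N_v$ and $N_e$ count the episodes of $\tau_{1:N}$ through $v$ and $e$, so that $\prod_j\mu(\sigma_j)=\prod_e\mu_e^{N_e}$. An edge is *heavy* if $N_e\ge N^{3/4}$, and *light* if $1\le N_e<N^{3/4}$. A node is heavy if it has a heavy outgoing edge. Ancestors of heavy edges are heavy, and the root is heavy for large $N$.

Choose $\chi>1$ with $\chi^{2H}<c$. Apply Theorem 2(i) on $[1,\Lambda]$ with $\epsilon=1/N$ and rescale by the floor. For each edge $e$ and integer $1\le k=O(N)$, this gives a polynomial $q_{e,k}$ such that

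$$|\mu_e^k\,q_{e,k}(\mu_e)-1|\le1/N\quad\text{for all admissible }\mu_e.\tag{4}$$

Its degree is $O(k\log N)$. For large $N$ and $k\ge N^{3/4}$, it also satisfies

$$k+\deg q_{e,k}\le\chi\sqrt\Lambda\,k.\tag{5}$$

Say that a function of $(\kappa,\mu)$ *costs $D$ at* a prefix if it is the mean of a statistic of $D$ independent continuations of that prefix under $(\kappa,\mu)$. The statistic may not depend on $(\kappa,\mu)$. Three rules hold.

- **(a)** Costs add under products, by using disjoint samples. A polynomial of degree $d$ in the probability of an event concerning one continuation costs $d$.
- **(b)** If $g$ costs $D$ at a prefix that is reached with probability $p$ from an ancestor, then $p^Dg$ costs $D$ at the ancestor. Output zero unless all $D$ continuations reach the prefix.
- **(c)** Suppose $g_{v'}$ costs $D_{v'}$ at $v'$, for $v'$ in some set of children of $e$. Let $\beta$ be the probability that $D$ draws from $P(\cdot|e)$ contain each such $v'$ at least $D_{v'}$ times. Then $\beta\prod g_{v'}$ costs $D$ at $e$. Use the first $D_{v'}$ continuations through each $v'$, and output zero if there are too few.

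**Step 2: Heavy edges.** Put $C_h=(\chi^2\sqrt\Lambda)^{H-h}$. By backward induction, we define for each heavy node $v$ of depth $h$ a function $g_v$ of cost $D_v\le(C_h-1)N_v$ at $v$.

For a heavy edge $e$ leaving $v$, set

$$D_e=\lfloor\chi(C_{h+1}-1)N_e\rfloor,\qquad k_e=N_e+D_e\le\chi C_{h+1}N_e.$$

Apply rule (c) to the heavy children of $e$ with $D=D_e$. This gives a function $g_e=\beta_e\prod_{v'}g_{v'}$ of cost $D_e$ at $e$. If there are no heavy children, then $g_e=\beta_e=1$. Define

$$g_v=\prod_{e\text{ heavy, leaving }v}\mu_e^{D_e}\,g_e\,q_{e,k_e}(\mu_e).$$

By (a), (b) and (5), its cost is at most

$$\sum_e(D_e+\deg q_{e,k_e})\le\sum_e(\chi\sqrt\Lambda\,k_e-N_e)\le(C_h-1)N_v,$$

which completes the induction. Unrolling the definition gives

$$g_{\rm root}\prod_{e\text{ heavy}}\mu_e^{N_e}=\prod_{e\text{ heavy}}\beta_e\,\mu_e^{k_e}q_{e,k_e}(\mu_e).\tag{6}$$

**Step 3: Light edges.** Let $e=(v,a)$ be light, put $k=N_e$, and let $p_v$ be the probability that a logged path passes through $v$. Choose an integer $d=O(k\log N)$ with $d\ge\max(\deg q_{e,k},\log N)$. Put $p_*=k/(N\log N)$ and $j=\lceil\sqrt{2/p_*}\rceil$. Define

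$$U(\sin^2\vartheta)=1-\frac{\sin^2(j\vartheta)}{j^2\sin^2\vartheta},\qquad\Phi_e(p)=\Pr\big[\mathrm{Bin}(4d,U(p))\ge d\big].$$

Here $U$ is a polynomial of degree $j-1$. It maps $[0,1]$ into itself, vanishes at zero, and is at least $1/2$ on $[p_*,1]$. Therefore $\Phi_e$ is a polynomial of degree at most $4dj$ that is divisible by $p^d$ and maps $[0,1]$ into itself. By Hoeffding's inequality, $\Phi_e\ge1-e^{-d/2}$ on $[p_*,1]$.

Write

$$\Phi_e(p_v)\,q_{e,k}(\mu_e)=\frac{\Phi_e(p_v)}{p_v^d}\cdot p_v^d\,q_{e,k}(\mu_e).$$

The first factor is a polynomial in $p_v$. By (a) and (b), the product has cost at the root at most

$$4dj=O\big(\sqrt{kN}\log^{3/2}N\big)=O\big(N^{7/8}\log^{3/2}N\big).$$

**Step 4: The weight.** The function

$$\Psi=g_{\rm root}\prod_{e=(v,a)\text{ light}}\Phi_e(p_v)\,q_{e,N_e}(\mu_e)$$

costs at most $(\chi^{2H}\sqrt\Gamma-1)N+o(N)\le n-N$ at the root, for large $N$. Put $Y=\Psi\prod_j\mu(\sigma_j)$. By (4) and (6), for every history and every admissible $(\kappa,\mu)$,

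$$Y=(1+O(1/N))\prod_{e\text{ heavy}}\beta_e\prod_{e=(v,a)\text{ light}}\Phi_e(p_v).\tag{7}$$

In particular, $0\le Y\le1+O(1/N)$.

**Step 5: Typical histories.** Draw $\tau_{1:N}\sim\mathbb P^{\rm on}_{\kappa,\pi}$. For each child $v'$ of an edge $e$, the quantity $N_{v'}-N_eP(v'|e)$ is a sum of $N$ martingale differences bounded by one. By Chebyshev's inequality, all these quantities are at most $N^{2/3}$ in absolute value with probability $1-o(1)$.

On this event, consider a heavy child $v'$ of depth $h+1\le H-1$. Since $N_{v'}\ge N^{3/4}$, its expected number of occurrences among $D_e$ draws is

$$D_eP(v'|e)\ge(\chi-o(1))(C_{h+1}-1)N_{v'}.$$

The number required in rule (c) is at most $(C_{h+1}-1)N_{v'}$, and this quantity tends to infinity. Chebyshev's inequality for the binomial count and a union bound give $\beta_e=1-o(1)$ for every heavy $e$.

Next, let $P^\kappa(v)$ be the product of the transition probabilities along $v$. Under any meta-policy, $\mathbb EN_v\le NP^\kappa(v)\le N(\min\ell)^{-H}p_v$. By Markov's inequality, $N_v\le Np_v\log N$ for all $v$ with probability $1-o(1)$. On this event, every light edge $e=(v,a)$ has $p_v\ge N_e/(N\log N)$, so $\Phi_e(p_v)=1-o(1)$.

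Together with (7), these bounds give $\mathbb E^{\rm on}_{\kappa,\pi}|Y-1|=o(1)$, uniformly in $\kappa,\mu,\pi$ and $\mathcal R$.

Finally, given a sub-dataset, build $\Psi$ from its first $N$ trajectories. Let $\hat\Psi$ be the corresponding statistic of the remaining paths. For any event $\mathcal E$ of histories,

$$\mathbb E\big[\pi(\tau_{1:N})\,\hat\Psi\,\mathbf 1_{\mathcal E}\mid\kappa,\mu\big]=\mathbb E^{\rm on}_{\kappa,\pi}[Y\mathbf 1_{\mathcal E}]=\mathbb P^{\rm on}_{\kappa,\pi}(\mathcal E)+o(1).$$

After averaging over $\nu$, the left side depends on $\nu$ only through $\mathbb P^{\rm off}_\nu$. Hence $\sup_{\mathcal R}\Delta_{\mathfrak M}(N,n)=o(1)$. ∎

### A.4 Main Results in Section 4.2

**Proof of Proposition 3. Part (i).** Scan a sub-dataset in order. Whenever $\pi$ requests an action, skip forward to its next occurrence and give $\pi$ that reward. Output $f$ of the resulting history, or zero if the log ends first.

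On an infinite log, this procedure produces exactly $\mathbb P^{\rm on}_{\kappa,\pi}$. Each entry is accepted with conditional probability at least $\eta$. So the finite log ends too early with probability at most $\Pr[\mathrm{Bin}(n,\eta)<N]\le\psi(c)^N$, by the Chernoff bound. Average the $K$ independent outputs, which lie in $[0,1]$.

**Part (ii).** Use the tasks of Appendix A.1 with $m=N$, $B=2$, $b^\star=0$ and $|\mathbb F|\ge100N^2$. The assumption on $\eta$ gives $\min\ell=\eta$. Fix $x=1$, and let the two priors have $z=0$ and $z=1$, respectively.

Always probing distinguishes these priors with probability at least $0.99$. By the first claim of Lemma 2, their offline laws agree on every sub-dataset with fewer than $N$ shares. The remaining sub-datasets have probability $\Pr[\mathrm{Bin}(n,\eta)\ge N]\le\psi(c)^N$. Subadditivity of total variation over the $K$ tasks completes the proof. ∎
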